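# Single Updating Online Learning: Nearly Tight Mistake Bounds for I.I.D. Data with Small Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perceptron and its relatives fix the weight of each example when it arrives. Double updating, which also revises one older weight per trial, was introduced on the premise that fixed weights are a serious handicap. We determine the size of this handicap for $T$ i.i.d. examples in the unit ball of $\mathbb R^d$ that are separable with margin $1/R$. For large $T$, $C\log^3T\le d\le T$ and $R\ge T^5$, the minimax expected number of mistakes of algorithms that never revise a weight is

$$d\cdot 2^{\sqrt{2\log_2(T/d)}}$$

up to factors polylogarithmic in $RT$. Double updating needs only $O(d\log(2T/d))$ mistakes. The lower bound covers every rule for choosing weights, including randomized rules that know the distribution. The upper bound holds for every margin and extends to kernels of small effective dimension, to noisy labels and to multiclass problems. The algorithm that attains it stores all examples, updates on correctly classified ones, and uses weights of both signs. Negative weights are necessary: without them, $d^{L-o(1)}$ mistakes can be forced when $T=d^{L(L+1)/2}$ and $R\ge T^5$, for every fixed $L\ge2$.

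**Keywords:** online learning, kernel method, mistake bounds, double updating, minimax rates

## 1. Introduction

A kernel online learner predicts with a weighted sum of the examples it has seen. In the classical algorithms each weight is chosen once (Rosenblatt, 1958; Gentile, 2001; Crammer et al., 2006). We call this *single updating*. Zhao, Hoi and Jin (2011) argued that it is inadequate, because a new example can spoil the fit to older ones. Their algorithm DUOL revises one older weight along with the new one, and it made markedly fewer mistakes on randomly ordered benchmark data.

Their analysis improves an upper bound, and their experiments compare particular algorithms. Neither shows whether the weakness lies in those algorithms or in single updating itself. Could a better choice of step sizes make revision unnecessary?

We answer this question for i.i.d. examples from an arbitrary distribution. Suppose that the examples lie in the unit ball of $\mathbb R^d$ and have margin $1/R$, that $T$ is large, and that $C\log^3T\le d\le T$ and $R\ge T^5$. The optimal worst-case expected numbers of mistakes are then as follows.

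| Algorithms | Mistakes in $T$ trials |
|---|---|
| Double updating, nonnegative weights | $O(d\log(2T/d))$ |
| Single updating, real weights | $d\,2^{\sqrt{2\log_2(T/d)}}$, up to $\operatorname{polylog}(RT)$ |
| Single updating, nonnegative weights | at least $(cd/\log^3T)^L$ for every integer $L\ge2$ with $d^{L(L+1)/2}\le T$ |

The first row is an easy observation. The second is our main result (Theorem 5). For $d\le\sqrt T$ and $R=T^5$, it says that never revising a weight costs a factor larger than every power of $\log T$ and smaller than every positive power of $T$. The third row shows that, under the sign convention of the classical algorithms, the advantage of double updating exceeds every fixed power of $d$.

The upper bound comes from a general reduction, which we call **Single Updating Online Learning** (**SUOL**). It takes any batch learner with bounded output norm and imitates its confident predictions while assigning each weight only once. For a Gaussian kernel on a ball of fixed dimension, it gives $2^{\sqrt{2\log_2T}}\operatorname{polylog}(RT)$ mistakes under every distribution with margin $1/R$.

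Section 2 discusses earlier work. Section 3 develops SUOL for binary classification, and Section 4 treats multiclass problems. Section 5 proves the lower bounds. Section 6 describes limitations and open questions, and Section 7 concludes.

## 2. Related Work

The Perceptron makes at most $R^2$ mistakes (Novikoff, 1962). As a dimension-free worst-case bound this is optimal; see Zhang et al. (2025) for a lower bound on first-order online methods. Shalev-Shwartz and Singer (2007) view online learning as dual ascent and suggest changing several dual variables at once. Zhao et al. (2011) develop this idea for two variables, and Ho-Nguyen et al. (2025) refine margin bounds through dual certificates. These guarantees are polynomial in $R$ in the worst case.

Cutting-plane learners depend only logarithmically on the precision (Maass and Turán, 1994), and the second-order Perceptron adapts to the spectrum of the data (Cesa-Bianchi et al., 2005). Both may change all coefficients in one trial. The closest positive result we know for single updating is due to Dasgupta, Kalai and Monteleoni (2009). Their Perceptron with a data-dependent step size reaches error $\epsilon$ after about $d\log(1/\epsilon)$ mistakes, provided the inputs are uniform on the sphere. We make no assumption on the input distribution. For least squares, Pillaud-Vivien et al. (2018) show the benefit of revisiting examples in averaged stochastic gradient descent. Our lower bounds concern all weight rules at once.

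Several of our tools have precedents.

- The step in Lemma 2 is a relaxed randomized projection in a non-Euclidean norm (Strohmer and Vershynin, 2009; Gower and Richtárik, 2015). The norm evolves backward in time, as in the Riccati recursion for control with random coefficients (Athans et al., 1977).
- Lemma 1 combines an iteration like that for Lewis weights (Cohen and Peng, 2015) with repeated halving of a ridge parameter (Kapralov et al., 2014). It plays the role of outlier removal (Dunagan and Vempala, 2004).
- The recursion in SUOL has the do, use and undo pattern of reversible computation (Bennett, 1989).
- Robust linear independence also drives the memory lower bounds of Marsden et al. (2022).

## 3. Single Updating Online Learning for Binary Classification

We first show how to reproduce a given function with fixed weights. We then show how to keep predicting well while doing so.

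### 3.1 Preliminaries and Notations

Logarithms are to base 2. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Let $\kappa$ be a measurable kernel with $\kappa(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$, and put $\phi(x)=\kappa(x,\cdot)$. The *linear case* is $\phi(x)=x$ on the unit ball of $\mathbb R^d$. Throughout, $T\ge2$ and $R\ge1$.

The examples $(x_t,y_t)$, with $y_t\in\{-1,+1\}$, are i.i.d. unless stated otherwise. Their distribution has *margin* $1/R$ if some $u\in\mathcal H$ with $\|u\|\le R$ satisfies $yu(x)\ge1$ almost surely. Trial $t$ is a *mistake* if $y_tf_{t-1}(x_t)\le0$, and $M$ is the number of mistakes in $T$ trials.

A **single updating** algorithm starts from $f_0=0$ and sets

$$f_t=f_{t-1}+\alpha_ty_t\phi(x_t).$$

Here $\alpha_t\in\mathbb R$ is any measurable function of the first $t$ examples and an independent random seed. Multiplying the whole classifier by a positive number is equivalent to rescaling all later weights, so normalization and weight decay are covered. A **double updating** algorithm may also reset the weight of one earlier example in each trial.

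A *batch learner* maps the first $N$ examples to a function $g_N$ with $\|g_N\|\le R$. Its margin error is

$$\varepsilon_N=\Pr(y\,g_N(x)<1),$$

where the probability is over the sample and a fresh example. With $\Sigma=\mathbb E[\phi(x)\otimes\phi(x)]$, the effective dimension is $\mathcal N(\lambda)=\operatorname{tr}[\Sigma(\Sigma+\lambda I)^{-1}]$. In the linear case $\mathcal N(\lambda)\le d$.

### 3.2 Motivation

Two elementary observations frame the problem. The first shows why randomness in the data matters.

**Proposition 1** *Let $R\ge2$. Every deterministic single updating algorithm makes at least $\min\{T,R^2/4\}$ mistakes on some sequence of unit vectors in $\mathbb R^3$ with margin $1/R$.*

**Proof** Use positive examples $x_t=(\sqrt{1-R^{-2}}\,\xi_t,\,1/R)$, with $\xi_t$ on the unit circle chosen so that $x_t\perp f_{t-1}$. If this has been done for $t\le R^2/4$ trials, then $\|f_t\|^2=\sum_{s\le t}\alpha_s^2$. The third coordinate of $f_t$ therefore has absolute value at most $\sqrt t\,\|f_t\|/R\le\|f_t\|/2$. By continuity, a suitable $\xi_{t+1}$ exists. ■

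**Proposition 2** *In the linear case with margin $1/R$, the hard-margin SVM has $\varepsilon_N\le d/(N+1)$. For $d\le T$, a double updating algorithm with nonnegative weights achieves $\mathbb EM\le4d+3d\log(T/d)$.*

**Proof** By the optimality conditions and Carathéodory's theorem for cones, the SVM solution is a nonnegative combination of at most $d$ vectors $y_ix_i$ whose constraints are tight. Deleting any other example leaves the solution unchanged. Exchangeability of $N+1$ examples gives the first claim.

At each power of two $N\ge2d$, compute $g_N$ and move to its weights one at a time, giving new examples weight zero. This takes at most $2d$ trials. The remaining trials up to $2N$ produce at most $d$ expected mistakes. Fewer than $4d$ trials precede the first such $N$. ■

A single updating algorithm has to build $g_N$ out of future examples, and it may have to wait a long time for rare ones. Each weight placed on a rare example damages the predictions on common ones, which causes mistakes throughout the wait.

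Our remedy uses the fact that only signs matter. We first add a very large multiple of a function that is correct on common examples and can be built from them. We call this a *cover*. We then place the weights on rare examples, and finally subtract the cover. Adding and subtracting a cover are tasks of the same kind on a shorter time scale, so the construction is recursive.

### 3.3 Writing a Function with Fixed Weights

Fix integers $m,K\ge1$ and put $\lambda=2^{-K}$. For a positive invertible operator $S$, define

$$s_S(x)=\langle\phi(x),S^{-1}\phi(x)\rangle,\qquad \omega_S(x)=\min\{1,m/s_S(x)\},$$

$$F(S)=\mathbb E[\omega_S(x)\,\phi(x)\otimes\phi(x)],$$

with $\omega_S=1$ where $s_S=0$. We call $S$ an **$m$-profile** if

$$\lambda I\preceq S\preceq2I\qquad\text{and}\qquad S/4\preceq F(S)+\lambda I\preceq4S.\tag{1}$$

Its *typical set* is $U=\{x:s_S(x)\le m\}$.

**Lemma 1** *For every distribution and $\delta\in(0,1)$, an $m$-profile can be computed from $CmK^3\log(2mK/\delta)$ examples with probability at least $1-\delta$. Every $m$-profile satisfies $\Pr(x\notin U)\le4\mathcal N(\lambda)/m$.*

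The proof is in Appendix A. Given a profile $S$, put $n=16mK$ and define, for $0\le i\le n$,

$$\tau_i=\min\Big\{\frac1{4\lambda^2},\ \Big(1+\frac1{8m}\Big)^i-1\Big\},\qquad Q_i=S^{-1}+\tau_i(S/4-\lambda I).$$

Then $\tau_0=0$ and $\tau_n=1/(4\lambda^2)$. The procedure $\mathrm{Write}(S,b)$ spends $n$ trials adding an approximation of a target $b\in\mathcal H$ to the classifier. It starts from the residual $e_n=b$. For $i=n-1,\dots,0$, it gives the next example $(x,y)$ the weight

$$\alpha=y\,(\tau_{i+1}-\tau_i)\,\omega_S(x)\,\langle\phi(x),Q_i^{-1}e_{i+1}\rangle\tag{2}$$

and sets $e_i=e_{i+1}-\alpha y\phi(x)$. The total added to the classifier is $b-e_0$.

**Lemma 2** *For a fixed $m$-profile $S$ and a fixed target $b$, the operators $Q_i$ are positive and invertible, and*

$$\mathbb E\langle e_0,Se_0\rangle\le32\lambda^2\langle b,S^{-1}b\rangle,\qquad \mathbb E\|e_i\|^2\le32\langle b,S^{-1}b\rangle\quad(0\le i\le n).$$

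*In particular, $\mathbb E\|e_0\|^2\le32\lambda\langle b,S^{-1}b\rangle$.*

**Proof** For $s\in[\lambda,2]$ and $0\le\tau\le1/(4\lambda^2)$ we have $1/(2s)+\tau s/8\ge\sqrt\tau/2\ge\tau\lambda$. Hence

$$\frac{(1+\tau)s}8\le\frac1{2s}+\frac{\tau s}8\le\frac1s+\tau\Big(\frac s4-\lambda\Big)\le\lambda^{-2}.$$

By the spectral theorem, $P_i=Q_i^{-1}$ exists and

$$\lambda^2I\preceq P_i\preceq\frac8{1+\tau_i}S^{-1}.\tag{3}$$

Write $\eta=\tau_{i+1}-\tau_i$, $e=e_{i+1}$, $\omega=\omega_S(x)$, $\phi=\phi(x)$ and $F=F(S)$. Since $0\le\eta\le(1+\tau_i)/(8m)$, inequality (3) gives $\eta\omega\langle\phi,P_i\phi\rangle\le1$. Expanding the square,

$$\langle e_i,P_ie_i\rangle\le\langle e,P_ie\rangle-\eta\omega\langle\phi,P_ie\rangle^2.$$

The conditional expectation of the right side is $\langle e,(P_i-\eta P_iFP_i)e\rangle$. Using $I-X\preceq(I+X)^{-1}$ for $X\succeq0$, and then (1), we obtain

$$P_i-\eta P_iFP_i\preceq(Q_i+\eta F)^{-1}\preceq Q_{i+1}^{-1}.$$

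It follows that $\mathbb E\langle e_i,P_ie_i\rangle\le\langle b,P_nb\rangle\le32\lambda^2\langle b,S^{-1}b\rangle$ for every $i$. The claims follow from $P_0=S\succeq\lambda I$ and (3). ■

If only the final classifier matters, one call to Write is enough.

**Theorem 1** *For every batch learner and every $\lambda=2^{-K}$, there is a single updating algorithm that satisfies, under every distribution,*

$$\Pr(yf_T(x)\le0)\le\varepsilon_{\lfloor T/2\rfloor}+128\lambda R^2+\frac{C(\mathcal N(\lambda)+1)K^3\log(KT)}T.$$

**Proof** Take $m=\lfloor T/(CK^3\log(KT))\rfloor$ with $C$ large. If $m=0$, the bound is trivial. Otherwise use the first $\lfloor T/2\rfloor$ examples, with weight zero, to compute $g=g_{\lfloor T/2\rfloor}$ and a profile $S$ with $\delta=1/T$. Then run $\mathrm{Write}(S,g)$, so that $f_T=g-e_0$.

An error requires $yg(x)<1$, or $x\notin U$, or both $x\in U$ and $|e_0(x)|\ge1$. When $S$ is a profile, Lemma 1 bounds the probability of the second event. Since $\omega_S=1$ on $U$, the third has probability at most

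$$\mathbb E\langle e_0,F(S)e_0\rangle\le4\,\mathbb E\langle e_0,Se_0\rangle\le128\lambda R^2.\qquad■$$

In the separable linear case, taking $\lambda$ of order $1/(R^2T)$ gives final error $O(d\log^4(RT)/T)$.

### 3.4 The SUOL Algorithm and Its Mistake Bound

Let $G$ be the least power of two with $G\ge16R^2T^2$, and set

$$\Lambda=\lceil\sqrt{2\log T}\rceil,\qquad\lambda=2^{-K}=G^{-2\Lambda-4},\qquad\nu=\frac1{R^2T}.\tag{4}$$

Thus $\log T\le K=O(\log^{3/2}(RT))$. Choose an absolute constant $C_1\ge32$ such that $C_1mK^4$ examples suffice in Lemma 1 for $m\le T$ and $\delta=T^{-2}$. Given an integer $D\ge1$, define the time scales

$$m_j=D\,2^{j(j+1)/2}\qquad(j\ge0).$$

The algorithm is shown in Figure 1.

> **Algorithm 1** Single Updating Online Learning (SUOL)
>
> Give the first example weight zero. For $N=1,2,4,\dots$, process trials $N+1,\dots,2N$ as follows, stopping after trial $T$.
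>
> 1. Let $L$ be the largest positive integer with $C_1m_LK^4\le N$, or $0$ if there is none.
> 2. From the first $N$ examples compute $g=g_N$. For $1\le j\le L$, compute an $m_j$-profile $S_j$ from the same examples, with $\delta=T^{-2}$.
> 3. Set $c_j=S_j(S_j+\nu I)^{-1}g$, $\ \beta=1+\|f_N\|$ and $\beta_j=\beta G^{L+1-j}$.
> 4. Run $\mathrm{Add}(L,+1)$. Give the remaining examples of the epoch weight zero.
>
> **Procedure** $\mathrm{Add}(j,\sigma)$. If $j=0$, return. Otherwise run
>
> $$\mathrm{Add}(j-1,+1);\qquad\mathrm{Write}(S_j,\sigma\beta_jc_j);\qquad\mathrm{Add}(j-1,-1).$$

Figure 1: The SUOL algorithm. The two recursive calls add and remove a cover.

**Theorem 2** *Let $\lambda$ be as in (4), and let $D$ be a positive integer with $\mathcal N(\lambda)\le D\le T$. For every batch learner and i.i.d. examples, SUOL satisfies*

$$\mathbb EM\le\sum_N\min\{N,T-N\}\,\varepsilon_N+C\,D\,2^{\sqrt{2\log(T/D)}}\log^7(RT),$$

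*where the sum is over the powers of two $N<T$.*

**Proof** Fix an epoch. The definition of $L$ gives $L\le\sqrt{2\log(T/D)}$, so $L\le\Lambda$ and $L\le T$. There are $2^{L-j}$ writes at level $j$, and together they take

$$2^{L-j}\cdot16Km_j=16K\,2^Lm_{j-1}\tag{5}$$

trials. The sum over $j$ is at most $32Km_L$, so the schedule fits in the epoch.

With probability at least $1-1/T$, every $S_j$ is a profile. Condition on the first $N$ examples and assume this event. Let $U_j$ be the typical set of $S_j$, and put $U_0=\emptyset$. By Lemma 1, and trivially for $j=0$,

$$\Pr(x\notin U_j)\le4D/m_j\qquad(0\le j\le L).\tag{6}$$

*The covers.* Since $s/(s+\nu)^2\le1/(4\nu)$ for $s\ge0$,

$$\|c_j\|\le R,\qquad\langle c_j,S_j^{-1}c_j\rangle\le R^4T/4.$$

For $x\in U_j$, the same inequality and Cauchy–Schwarz give

$$|g(x)-c_j(x)|\le\sqrt{m_j}\,\big\|\nu S_j^{1/2}(S_j+\nu I)^{-1}g\big\|\le\tfrac12R\sqrt{T\nu}=\tfrac12.\tag{7}$$

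*The residuals.* Put $V=3R^2T^2$. Every target is fixed at the start of the epoch, so Lemma 2 applies to every write. By Markov's inequality, a given residual of a level $j$ write has norm above $V\beta_j$ with probability at most $T^{-3}$. The same bound holds for a final residual with threshold $\sqrt\lambda\,V\beta_j$. With probability at least $1-2/T^2$, none of these events occurs in the epoch. In that case, the norms of all final residuals sum to at most

$$TV\sqrt\lambda\,\beta G^L\le TV\beta G^{-2}\le\beta.\tag{8}$$

*The current classifier.* By induction, the targets in a complete call $\mathrm{Add}(i,\sigma)$ with $i\ge1$ sum to $\sigma\beta_ic_i$, because those of its two recursive calls cancel.

Consider any moment during a write at level $j\ge2$. The recursive call just before it had total target $\beta_{j-1}c_{j-1}$. An enclosing call at level $i>j$ is in either its first or its second recursive call. Its finished parts accordingly have total target $0$ or $\beta_{i-1}c_{i-1}\pm\beta_ic_i$, of norm at most $2R\beta_j$. The unfinished write has added a function of norm at most $(R+V)\beta_j$. Including $f_N$ and (8), the current classifier $f$ satisfies

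$$\|f-\beta_{j-1}c_{j-1}\|\le2\beta+(2LR+R+V)\beta_j\le2V\beta_j<\beta_{j-1}/2.\tag{9}$$

After $\mathrm{Add}(L,+1)$ ends, with $L\ge1$, we similarly have $\|f-\beta_Lc_L\|\le2\beta<\beta_L/2$.

*Counting mistakes.* By (7) and (9), a mistake during a level $j$ write requires $yg(x)<1$ or $x\notin U_{j-1}$. This is also true for $j=1$, since $U_0=\emptyset$. After the last write, a mistake requires $yg(x)<1$ or $x\notin U_L$.

The schedule is deterministic. By (5) and (6), the expected number of examples outside the relevant typical set is at most

$$64LKD\,2^L+\frac{4DN}{m_L}\le CK^4D\,2^L,$$

where we used $N<C_1m_{L+1}K^4$ and $m_{L+1}=2^{L+1}m_L$. The failure events add at most two expected mistakes. Summing over the $\lceil\log T\rceil$ epochs completes the proof. ■

**Corollary 1** *For i.i.d. examples, single updating achieves the following bounds.*

*(a) In the linear case with margin $1/R$ and $d\le T$,*
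$$\mathbb EM\le Cd\,2^{\sqrt{2\log(T/d)}}\log^7(RT).$$

*(b) For a Gaussian kernel on the unit ball of $\mathbb R^p$, with margin $1/R$,*
$$\mathbb EM=O\big(2^{\sqrt{2\log T}}\log^{7+3p/2}(RT)\big),$$
*where the constant depends on $p$ and the bandwidth.*

*(c) In the linear case with arbitrary labels and $d\le T$,*
$$\mathbb EM\le T\inf_{\|u\|\le R}\Pr(yu(x)<1)+C\sqrt{dT}\log^7(RT).$$

Part (a) follows from Proposition 2 and Theorem 2 with $D=d$. The other parts are proved in Appendix B.

## 4. Multiclass Single Updating Online Learning

We use the label ranking setting of Zhao et al. (2011). A label is a nonempty proper subset $Y$ of $\{1,\dots,q\}$. A hypothesis $\bar f=(f_1,\dots,f_q)$ has squared norm $\sum_r\|f_r\|^2$ and margin

$$\Gamma(\bar f;x,Y)=\min_{r\in Y}f_r(x)-\max_{r\notin Y}f_r(x).$$

A mistake means $\Gamma\le0$. Single updating assigns the new example one real weight per class. For a batch learner with $\|\bar g_N\|\le R$, put $\varepsilon_N=\Pr(\Gamma(\bar g_N;x,Y)<1)$.

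**Theorem 3** *Theorem 2 holds in this setting, with $2R$ in place of $R$ in (4) and in the definition of $G$. The additive term does not depend on $q$.*

**Proof** Run SUOL on each component of $2\bar g_N$, with common profiles, a common schedule and $\beta=1+\|\bar f_N\|$. The inequalities of Lemma 2 are quadratic, so they can be summed over the classes. The same is true of the square of (7). Thus (7) holds for the Euclidean norm of the score vector, and (8) and (9) hold in $\mathcal H^q$.

On the relevant typical set, a positive multiple of the current score vector is therefore within distance 1 of $2\bar g_N(x)$. The margin is positively homogeneous and $\sqrt2$-Lipschitz in the score vector. Hence it is positive there whenever $\Gamma(\bar g_N;x,Y)\ge1$. The count of mistakes is unchanged. ■

## 5. Lower Bounds for Single Updating

We now show that the binary recursion in SUOL cannot be avoided.

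### 5.1 A Distribution with Many Time Scales

Let $T$ exceed a sufficiently large absolute constant. We use the restricted isometry theorem of Baraniuk et al. (2008) in the following form. There is a constant $c_0\in(0,1)$ such that an $n\times T$ matrix $\Xi$ with independent uniform entries $\pm n^{-1/2}$ satisfies, with probability at least $1-2\exp(-c_0n)$,

$$\|\Xi\theta\|\ge\|\theta\|/2\quad\text{for all }\theta\text{ with at most }2c_0n/\log T\text{ nonzero entries}.$$

Take positive integers $L,n$ with $L(n+1)\le d\le T$ and $2^L\le T$. Put

$$k=\lfloor c_0n/\log T\rfloor,\qquad h=\lceil4\log T\rceil,\qquad\rho=\frac1{4T^2}.$$

Assume $k\ge2h$, and fix a real number $B$ with $2\le B\le k/h$.

We use $L(n+1)$ coordinates and write a vector as $w=(a;v_1,\dots,v_L)$, with $a\in\mathbb R^L$ and $v_j\in\mathbb R^n$. Let $\mathbf e_1,\dots,\mathbf e_L$ be the standard basis of $\mathbb R^L$. An example is drawn as follows.

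1. Choose a *level* $j\in\{1,\dots,L\}$ with probability $p_j$ proportional to $B^{-j(j-1)/2}$.
2. If $j=1$, set $\zeta=\mathbf e_1$. Otherwise choose $\zeta$ uniformly from $\{2\mathbf e_j-\mathbf e_{j-1},\ 2\mathbf e_{j-1}-\mathbf e_j\}$.
3. Draw $\xi^1,\dots,\xi^L$ independently and uniformly from $\{\pm n^{-1/2}\}^n$.
4. Let $z$ have $a$-part $\rho^2\zeta$, block $j$ equal to $\rho\xi^j$, and block $j-1$ equal to $\xi^{j-1}$ if $j\ge2$. All other blocks are zero.
5. Draw an independent uniform sign $y$ and set $x=yz/2$.

The probabilities satisfy $p_j/p_{j+1}=B^j$ and $p_j\ge\frac12B^{-j(j-1)/2}$. We have $\|x\|\le1$. The vector $u=2\rho^{-2}(1,\dots,1;0,\dots,0)$ satisfies $y\langle u,x\rangle=1$ and $\|u\|=32\sqrt L\,T^4\le T^5$, so the distribution has margin $T^{-5}$. Up to a factor of two, a single updating classifier is $w_t=\sum_{r\le t}\alpha_rz_r$.

Call $w$ **$j$-good** if

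$$a_1\ge0,\qquad a_{i-1}/2\le a_i\le2a_{i-1}\quad(2\le i\le j),\qquad\|v_i\|\le a_i/8\quad(1\le i\le j).$$

The zero vector is $L$-good, and it is the only $L$-good vector with $a_L=0$. The next two lemmas are proved in Appendix C.

**Lemma 3** *If $w$ is not $j$-good, then $\Pr(\langle w,z\rangle\le0)\ge p_j/48$.*

**Lemma 4** *With probability at least $1/2$, the $T$ examples are **regular**, meaning that for every $j$:*

*(i) $\|\sum_r\theta_r\xi_r^j\|\ge\|\theta\|/2$ for all $\theta\in\mathbb R^T$ with at most $2k$ nonzero entries;*

*(ii) every interval containing $\ell\ge h$ trials of level $j$ has length at least $\ell/(6p_j)$.*

### 5.2 The Cost of Changing a Good Classifier

Fix a regular sequence and any weights. The argument in this subsection is deterministic.

The *charge* of a time $t\in\{0,\dots,T-1\}$ is the largest $p_j$ such that $w_t$ is not $j$-good, or zero if there is none. A **$j$-gap** is a pair $s<t$ of consecutive times at which the classifier is $j$-good. It contains the trials $s+1,\dots,t$. Its *scale* is $\max\{a_j(s),a_j(t)\}$, and its *cost* is the total charge of the times strictly between $s$ and $t$.

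The cost is at least $p_j(t-s-1)$. By regularity (ii),

$$\text{a }j\text{-gap with }\ell\ge h\text{ trials of level }j+1\text{ costs at least }\ell B^j/12.\tag{10}$$

The *$j$-effect* $\theta_r^j$ of trial $r$ is $\rho\alpha_r$ if its level is $j$, is $\alpha_r$ if its level is $j+1$, and is zero otherwise. Trial $r$ adds $\theta_r^j\xi_r^j$ to $v_j$, and it changes $a_j$ by at most $2\rho|\theta_r^j|$.

Let $\theta^*$ be the largest $|\theta_r^j|$ in a $j$-gap. The gap is **active** if $\theta^*$ is positive and at least its scale. Since $|a_j(t)-a_j(s)|\le2\rho T\theta^*=\theta^*/(2T)$,

$$\text{a }j\text{-gap is active if }|a_j(t)-a_j(s)|\text{ is positive and at least }\frac{\text{scale}}{2T}.\tag{11}$$

**Lemma 5** *Suppose that $B=2$, or that all weights are nonnegative. Then every active $j$-gap costs at least $kB^{j-1}/12$.*

**Proof** Let $(s,t)$ be an active $j$-gap. Call one of its trials *heavy* if $|\theta_r^j|\ge\theta^*/(4T)$. Both endpoints are $j$-good, so $\|v_j(t)-v_j(s)\|\le\theta^*/4$. The trials that are not heavy contribute a vector of norm less than $\theta^*/4$ to this difference. If there were at most $2k$ heavy trials, regularity (i) would make their contribution have norm at least $\theta^*/2$, which is a contradiction. So there are more than $2k$ heavy trials.

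We use induction on $j$. For $j=1$, the cost is at least $2kp_1\ge k$.

Let $j\ge2$. If the gap contains at least $k$ trials of level $j+1$, then (10) proves the claim. We may therefore assume that it contains more than $k$ heavy trials of level $j$. Each of them has $(j-1)$-effect of absolute value at least $\theta^*/(4T\rho)=T\theta^*$.

The $(j-1)$-good times divide the gap into $(j-1)$-gaps, which we call *pieces*. Their costs sum to at most the cost of the gap. Let $A$ be the largest value of $a_{j-1}$ at an endpoint of a piece.

*Case 1: $A\le T\theta^*$.* Every piece containing a heavy trial of level $j$ is active. We claim that a piece with $\ell\ge1$ such trials costs at least $\ell B^{j-1}/12$. For $\ell\ge h$ this follows from (10). For $\ell<h$ it follows from the induction hypothesis, because $kB^{j-2}\ge hB^{j-1}$. Summing over the pieces proves the lemma in this case.

*Case 2: $A>T\theta^*$.* We first show that this cannot happen with nonnegative weights. Consider the sum $a_1+\dots+a_{j-1}$. Trials of level below $j$ cannot decrease it, and trials of level above $j$ do not change it. A trial of level $j$ in the gap decreases it by at most $\rho^2\alpha_r\le\rho\theta^*$. At time $t$ the sum is at most $(2^j-2)\theta^*$, because $w_t$ is $j$-good and $a_j(t)\le\theta^*$. Its terms are nonnegative at every endpoint of a piece. Thus $A\le(2^j-2+T\rho)\theta^*\le T\theta^*$, which is a contradiction.

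We may therefore assume $B=2$. At times $s$ and $t$ we have $a_{j-1}\le2\theta^*\le A/2$. There are fewer than $T$ pieces. So $a_{j-1}$ rises by at least $A/(2T)$ across one piece and falls by at least $A/(2T)$ across another. Both pieces have scale at most $A$, and both are active by (11). By induction, their costs sum to at least $2\cdot k2^{j-2}/12$. ■

The two cases describe the two options open to a learner. It can repair the lower levels after each rare update or leave them broken, which is Case 1. Or it can add and remove a cover, which is Case 2.

### 5.3 The Minimax Mistake Bound

**Theorem 4** *Let $T$ be sufficiently large and $C\log^3T\le d\le T$. Each of the following holds for some distribution on the unit ball of $\mathbb R^d$ with margin $T^{-5}$, even for randomized algorithms that know the distribution.*

*(a) Every single updating algorithm has*
$$\mathbb EM\ge\frac{c\,d\,2^{\sqrt{2\log(T/d)}}}{\log^{3/2}T}.$$

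*(b) If $L\ge2$ is an integer with $d^{L(L+1)/2}\le T$, every single updating algorithm with nonnegative weights has*
$$\mathbb EM\ge\Big(\frac{cd}{L\log^2T}\Big)^L.$$

**Proof** Consider a regular sequence under the assumption of Lemma 5. Suppose that some $w_t$ with $t<T$ is $L$-good and has $a_L>0$. The first such time ends an $L$-gap that starts with $a_L=0$. This gap is active by (11), so the total charge is at least $kB^{L-1}/12$.

Otherwise every $w_t$ with $t<T$ is zero or not $L$-good. Each of them then has error probability at least $p_L/48$.

Since $w_t$ is independent of example $t+1$, $\mathbb EM$ is the expected sum of the error probabilities of $w_0,\dots,w_{T-1}$. Lemmas 3 and 4 now give

$$\mathbb EM\ge c\min\{kB^{L-1},\ TB^{-L(L-1)/2}\}.\tag{12}$$

In both parts we will have $L\le\sqrt{2\log T}$, and we take $n=\lfloor d/L\rfloor-1$. The assumptions on $d$ and $T$ then give $2^L\le T$, $k\ge2h$ and $cd/(L\log T)\le k\le d$.

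For (a), put $X=\sqrt{2\log(T/d)}$, $B=2$ and $L=\max\{1,\lfloor X\rfloor-1\}$. Then $L(L-1)/2+L-1\le X^2/2$, so $T2^{-L(L-1)/2}\ge d\,2^{L-1}$. The minimum in (12) is therefore $k2^{L-1}$, which is at least $k2^{X-3}$.

For (b), put $B=k/h\le d$. Then $TB^{-L(L-1)/2}\ge d^L\ge kB^{L-1}\ge B^L$, and $B\ge cd/(L\log^2T)$. ■

Let $M^*(d,T,R)$ be the infimum over single updating algorithms of the supremum of $\mathbb EM$ over distributions on the unit ball of $\mathbb R^d$ with margin $1/R$. Corollary 1(a) and Theorem 4(a) give our main result.

**Theorem 5** *For sufficiently large $T$, $C\log^3T\le d\le T$ and $R\ge T^5$,*

$$\frac c{\log^{3/2}T}\ \le\ \frac{M^*(d,T,R)}{d\,2^{\sqrt{2\log(T/d)}}}\ \le\ C\log^7(RT).$$

Given its unordered set of examples, an i.i.d. sample is in uniformly random order. So for each algorithm, the bounds of Theorem 4 also hold for a random permutation of some fixed data set. This is the protocol used in the experiments of Zhao et al. (2011).

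## 6. Discussions and Future Directions

Our results measure the cost of fixing weights and place no limit on computation. SUOL stores the examples, calls a batch learner, solves linear systems in the Gram matrix, and uses very large weights. It needs $T$, $R$ and a bound on the effective dimension, and we do not propose it as a practical replacement for DUOL. Similarly, Proposition 2 concerns the class of double updating algorithms and does not analyze the DUOL selection rule.

The lower bounds apply to prediction with the current classifier. They do not cover averaging or voting, which change the effective contribution of old examples.

Several questions remain. We have not determined the minimax rate for $R<T^5$ or for $d<C\log^3T$. We have no upper bound matching Theorem 4(b) for nonnegative weights, and none for algorithms that update only on mistakes. Finally, our upper bounds are proved for independent examples only, and it would be useful to extend them to sampling without replacement.

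## 7. Conclusions

For i.i.d. separable data in the range of Theorem 5, the minimax number of mistakes of single updating is $d\,2^{\sqrt{2\log_2(T/d)}}$ up to logarithmic factors. Suitable step sizes therefore recover most of the benefit of revising weights, but they must be allowed to be negative. One revision per trial removes the remaining factor and needs only nonnegative weights.

## Appendix A. The Proof for Lemma 1

We use Lemma 1 of Oliveira (2010), which holds in separable Hilbert spaces. If $Y_1,\dots,Y_n$ are i.i.d., $\|Y_1\|\le W$ almost surely and $\|\mathbb E\,Y_1\otimes Y_1\|\le1$, then for $t\ge0$,

$$\Pr\Big(\Big\|\frac1n\sum_rY_r\otimes Y_r-\mathbb E\,Y_1\otimes Y_1\Big\|\ge t\Big)\le(2n)^2\exp\Big(-\frac{nt^2}{16W^2+8W^2t}\Big).\tag{13}$$

**Proof** For positive invertible operators, let $\operatorname{dist}(A,A')$ be the least $t\ge0$ with $2^{-t}A\preceq A'\preceq2^tA$. This is a metric. If the distance is $t$, then $\omega_A$ and $\omega_{A'}$ differ pointwise by a factor of at most $2^t$. Hence the maps $\Phi_i(A)=2^{-i}I+F(A)$ satisfy

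$$\operatorname{dist}(\Phi_i(A),\Phi_{i+1}(A'))\le\max\{1,\operatorname{dist}(A,A')\}.\tag{14}$$

Set $S^{(0)}=I$. For $0\le i<K-1$, use a fresh batch of $n$ examples to form

$$S^{(i+1)}=2^{-i-1}I+\frac1n\sum_r\omega_{S^{(i)}}(x_r)\,\phi(x_r)\otimes\phi(x_r).$$

Let $\Delta_i=\operatorname{dist}(S^{(i)},\Phi_{i+1}(S^{(i)}))$. We show by induction that $\Delta_i\le1+i/K$, with failure probability at most $\delta/K$ in each step. We have $\Delta_0\le1$ because $0\preceq F(I)\preceq I$.

Condition on the earlier batches, assume the bound for $i$, and put $\Phi=\Phi_{i+1}(S^{(i)})$. Then $\Phi\succeq S^{(i)}/4$. The vector $Y=\omega_{S^{(i)}}(x)^{1/2}\,\Phi^{-1/2}\phi(x)$ therefore satisfies $\|Y\|^2\le4m$ and $\mathbb E\,Y\otimes Y\preceq I$. For $n=\lceil CmK^2\log(2mK/\delta)\rceil$, inequality (13) gives

$$\|\Phi^{-1/2}S^{(i+1)}\Phi^{-1/2}-I\|\le\frac1{4K}$$

with probability at least $1-\delta/K$. This implies $\operatorname{dist}(S^{(i+1)},\Phi)\le1/(2K)$. By (14) and the triangle inequality,

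$$\Delta_{i+1}\le\frac1{2K}+\max\Big\{1,\ \Delta_i+\frac1{2K}\Big\}\le1+\frac{i+1}K.$$

The operator $S=S^{(K-1)}$ lies between $\lambda I$ and $2I$, and $\Delta_{K-1}\le2$. So $S$ satisfies (1).

For the second claim, let $S$ be any profile and $F=F(S)$. Then

$$m\Pr(x\notin U)\le\mathbb E[\omega_S(x)s_S(x)]=\operatorname{tr}(S^{-1}F)\le4\operatorname{tr}[(F+\lambda I)^{-1}F]\le4\mathcal N(\lambda).$$

The last step uses $F\preceq\Sigma$. ■

## Appendix B. The Proof for Corollary 1

**Proof of (b)** Let $\kappa(x,x')=\exp(-\|x-x'\|^2/(2\sigma^2))$. We apply Theorem 2 with $2R$ in place of $R$. Expand $\exp(\langle x,x'\rangle/\sigma^2)$ in its Taylor series. The terms of degree below $\ell$ span a subspace $E\subset\mathcal H$ of dimension at most $\ell^p$. Every $\phi(x)$ has squared distance at most $\sigma^{-2\ell}/\ell!$ from $E$. This is at most $\lambda$ for some $\ell=O(K)$. Splitting the trace between $E$ and $E^\perp$ gives $\mathcal N(\lambda)\le D:=\ell^p+1$. If $D>T$, the claim is trivial.

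Take a $1/8$-net of the ball of radius $R$ in $E$, with at most $(17R)^D$ elements. Since $R\sqrt\lambda\le1/8$, the hard-margin SVM solution $g$ is uniformly within $1/4$ of a net element $g'$. This element has margin at least $3/4$ on the sample.

A fixed function with $\Pr(yg'(x)<3/4)>\epsilon$ has this property with probability at most $\exp(-N\epsilon)$. A union bound and integration over $\epsilon$ show that the batch learner $g_N=2g$ has $\varepsilon_N\le(D\ln(17R)+1)/N$. Theorem 2 and $D=O(\log^{3p/2}(RT))$ give the claim. ■

**Proof of (c)** Take a $1/4$-net of the ball of radius $R$ in $\mathbb R^d$, with at most $(9R)^d$ elements. Let $g'$ minimize the empirical frequency of $yg'(x)<3/4$ over the net, and put $g_N=2g'$. Hoeffding's inequality and a union bound give

$$\varepsilon_N\le\inf_{\|u\|\le R}\Pr(yu(x)<1)+C\sqrt{d\log(9R)/N}.$$

Apply Theorem 2 with $2R$ and $D=d$. Since $\sqrt{2t}\le1+t/2$ for $t\ge0$, we have $d\,2^{\sqrt{2\log(T/d)}}\le2\sqrt{dT}$. ■

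## Appendix C. The Proofs for Lemmas 3 and 4

**Proof of Lemma 3** Let $i\le j$ be the least index for which $w$ is not $i$-good. Since $p_i\ge p_j$, it suffices to show that the error probability given level $i$ is at least $1/48$. At that level,

$$\langle w,z\rangle=\rho^2\langle a,\zeta\rangle+\rho\langle v_i,\xi^i\rangle+\langle v_{i-1},\xi^{i-1}\rangle,$$

where the last term is absent for $i=1$. The noise terms are independent and symmetric. If a possible value of $\zeta$ has $\langle a,\zeta\rangle\le0$, the error probability is at least $1/4$.

Otherwise $a_i>0$, the conditions on $a$ in the definition of $i$-good hold, and $\langle a,\zeta\rangle\le3a_i$ for every possible $\zeta$. The condition that fails must then be the one on $v_i$, so $\|v_i\|>a_i/8$.

The variable $Z=\langle v_i,\xi^i\rangle$ has $\mathbb EZ^2=\|v_i\|^2/n$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality and symmetry, with probability at least $1/24$,

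$$Z\le-\frac{\|v_i\|}{\sqrt{2n}}\le-\frac{a_i}{8\sqrt{2T}}\le-3\rho a_i.$$

Independently, the other noise term is nonpositive with probability at least $1/2$. These two events together force an error. ■

**Proof of Lemma 4** Since $k\ge2h$, we have $c_0n\ge8\log^2T$. By the restricted isometry theorem, (i) fails with probability at most $2L\exp(-8\log^2T)$.

For (ii), fix $j$, $\ell$ and a starting trial. The probability that the $\lfloor\ell/(6p_j)\rfloor$ trials beginning there include at least $\ell$ of level $j$ is at most

$$\binom{\lfloor\ell/(6p_j)\rfloor}{\ell}p_j^\ell\le\big(\exp(1)/6\big)^\ell\le2^{-\ell}.$$

Summing over $j$, the starting trial and $\ell\ge h$ gives at most $2LT2^{-h}\le2L/T^3$. For large $T$, the two failure probabilities sum to less than $1/2$. ■
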